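\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\UPP}{\textup{\textbf{UPP}}}
\newcommand{\I}{\textup{\textbf{I}}}
\newcommand{\Agda}{\textsc{Agda}}
\newcommand{\Dedukti}{\textsc{Dedukti}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\lab}[1]{\langle #1\rangle}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\up}[1]{{\uparrow}^{#1}}

\title{Predicativizing every ramifiable proof of higher-order logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many proofs written in an impredicative logic can be moved to a predicative
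system with prenex universe polymorphism and no cumulativity, such as the core
of \Agda. The existing translations do this by annotating proofs with universe
levels. They are sound but incomplete.

We give a translation for higher-order logic that also inserts lifts between
universes. It succeeds exactly on the \emph{ramifiable} developments, those that
can be stratified in a cumulative hierarchy. This class strictly contains the
developments that have a level annotation. The translation gives each lemma a
most general level scheme without constraints, and it accepts recursive lemmas.
With level offsets written in binary, it runs in time polynomial in the cost of
checking its input by normalization. Its output uses unit, product and equality
types. Normal second-order statements receive levels and nothing else, while
higher-order variables and constants receive extensionality hypotheses.

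We then show that annotation alone has limits that no better unification
algorithm can remove. Already for System~F, the existence of an annotation is
PSPACE-complete, and annotations may need exponentially many level parameters.
With recursive lemmas, their existence is undecidable.
\end{abstract}

\section{Introduction}

Libraries of formal proofs take years to build, and each is tied to the logic of
one proof assistant. Most of these logics are impredicative: a proposition may
quantify over all propositions. The logic of \Agda{} is not. To reuse a proof
there, one has to distribute its propositions over a hierarchy of universes.
This cannot always be done, so one would like a translation that succeeds as
often as possible and whose failures have a clear meaning.

\paragraph*{Predicativization by annotation}
Felicissimo, Blanqui and Barnawal \cite{FBB} translate an impredicative system
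\I, a form of higher-order logic, into a predicative system \UPP{} with prenex
universe polymorphism. They replace sorts by unknown levels, collect equations
between levels, and try to unify them. Their main theorem says that the output,
when there is one, is well-formed. They leave termination open, and recursion
lies outside their theorem. The method is incomplete, since level equations need
not have a most general unifier. The journal version \cite{FB} determines which
single equations have one, but its algorithm for systems of equations is still
partial.

\paragraph*{Cumulativity}
In a cumulative hierarchy the equations become inequalities, which graph
algorithms can solve \cite{HP,Herbelin}. A polymorphic definition then usually
carries a list of constraints \cite{HP,ST}; see also \cite{BCDE}. But \UPP{} has
neither cumulativity nor constraints. It can imitate cumulativity by lifting a
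type to an equivalent type in a larger universe. Such lifts do not commute with
the type formers, however, and it is not evident that a cumulative proof can be
replayed with them \cite[\S1.1.1]{SS}. Palmgren \cite{Palmgren} interprets a
ramified higher-order logic in Martin-L\"of's type theory, but his levels are
given in advance and his target is cumulative.

\paragraph*{Our contribution}
We show that, for the source \I, one can infer cumulative levels and then remove
both the constraints and the cumulativity. The resulting algorithm
(Theorem~\ref{main}) is sound and always terminates. It succeeds exactly when
the development is \emph{ramifiable}, that is, when it can be stratified
cumulatively with a new choice of levels at each use of a lemma. It therefore
succeeds whenever any level annotation exists, and also on proofs that have
none. It finds most general levels, even for recursive lemmas. With offsets in
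binary, its running time is polynomial in the cost of checking the input by
normalization.

We also prove lower bounds for all methods that only annotate
(Theorem~\ref{limits}). For System~F developments without axioms, with size
measured by checking cost, the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
 & annotation only & with lifts\\ \hline
existence of a translation & PSPACE-complete & polynomial time\\
level parameters of a lemma & can be exponential & at most one per quantifier\\
existence, with recursion & undecidable & polynomial time
\end{tabular}
\end{center}

The result has the following restrictions. The algorithm of \cite{FBB} can be
run on any Pure Type System, whereas ours needs formulas to contain no proofs,
as in \I. We unfold abbreviations for kinds and terms, though never lemmas. We
add unit, product and equality types to the target. Variables and constants
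beyond the second order are assumed to be extensional, following Gandy
\cite{Gandy}; Proposition~\ref{model} shows that this preserves truth in
standard models. For recursive lemmas we treat typing only, and not the
termination of the recursion.

\paragraph*{Outline}
Section~\ref{systems} recalls the two systems, and Section~\ref{informal}
explains the method on an example. Section~\ref{ramified} defines ramifiable
developments. Section~\ref{elim} removes cumulativity and Section~\ref{solving}
removes constraints. Section~\ref{algo} assembles the algorithm and proves the
main theorem. Section~\ref{lower} proves the lower bounds, and
Section~\ref{conc} concludes.

\section{The source and target systems}\label{systems}

\paragraph*{Levels}
Levels are given by $l,m ::= i \mid 0 \mid l+1 \mid l\sqcup m$. We write $l+d$
for $d$ successors. A valuation of the variables in $\N$ gives each level a
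\emph{value}, with $\sqcup$ read as maximum. Two levels are convertible in
\UPP{} if and only if they agree under every valuation \cite[Section~4]{FBB},
and we identify such levels. We write $l\le m$ if this holds under every
valuation.

\paragraph*{The target}
\UPP{} is defined in \cite{FBB} as a \Dedukti{} theory, by the encoding of
\cite{CD}. We use the notation of the Pure Type System that it encodes. There
are universes $U_l:U_{l+1}$, and $\Pi x{:}A.B:U_{l\sqcup m}$ when $A:U_l$ and
$B:U_m$. Types are unique up to conversion. A declaration or definition
$c:\forall\vec i.\,A$ has level parameters $\vec i$, and is used as
$c\,\vec l:A\{\vec l/\vec i\}$.

Our output begins with a fixed \emph{prelude}, which declares:
\begin{itemize}
\item a type $\top_i:U_i$ with an element $\mathsf{tt}$;
\item products $A\times B:U_{i\sqcup j}$ of $A:U_i$ and $B:U_j$, with pairing
and projections;
\item equality $x=y:U_0$ on each type in $U_0$, with reflexivity and with
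transport for families in any $U_i$.
\end{itemize}
No computation rules are needed. All three are ordinary data types in \Agda.

\paragraph*{The source}
The system \I{} has sorts $*:\square$ and rules $(*,*,*)$, $(\square,*,*)$ and
$(\square,\square,\square)$. Its expressions fall into three layers:
\begin{align*}
\text{kinds}&& K &::= \iota \mid * \mid K\to K\\
\text{terms}&& t,u,A,B &::= x \mid c \mid \lambda x{:}K.t \mid t\,u \mid
   A\imp B \mid \forall x{:}K.A\\
\text{proofs}&& M,N &::= h \mid a \mid \lambda h{:}A.M \mid M\,N \mid
   \Lambda x{:}K.M \mid M\,t .
\end{align*}
Terms are simply typed by kinds, so each term $t$ has a unique $\beta$-normal
form $\nf(t)$. A \emph{formula} is a term of kind $*$. A signature $\Delta$
consists of base types $\iota$, constants $c:K_c$, axioms $a:A_a$ and lemmas
$a:A_a:=M_a$. Abbreviations for kinds and terms are assumed to be unfolded.
We refer to axioms and lemmas as \emph{entries}. A \emph{call} is an occurrence
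of an entry in a proof.

We also allow \emph{recursive} signatures, in which a proof may call any lemma.
In either system, such a signature is well-formed if its declarations are, and
if each proof has its stated type once all the lemmas have been declared.

A kind is \emph{flat} if it has the form $\iota_1\to\dots\to\iota_n\to\iota$ or
$\iota_1\to\dots\to\iota_n\to *$, with $n\ge0$. A formula is
\emph{second-order} if all its variables and constants have flat kinds.

\begin{definition}
An \emph{annotation} of $\Delta$ is a well-formed signature of \UPP{} obtained
by giving level parameters to each declared name, applying each occurrence of a
name to levels, and replacing each occurrence of a sort by some $U_l$.
\end{definition}

A successful run of the algorithms of \cite{FBB,FB} produces an annotation,
whichever unification procedure is used. Unfolding abbreviations in an
annotation gives an annotation again, so our convention on abbreviations does
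not affect the comparison.

\section{An informal look at lifts}\label{informal}

Let $J=\forall X{:}*.\,X\imp X$. Our running example is the lemma
\[
\mathsf{comp}:J\imp J\imp J\ :=\
\lambda f{:}J.\,\lambda g{:}J.\,\Lambda Y{:}*.\,\lambda y{:}Y.\
f\,Y\,(f\,J\,g\,Y\,y).
\]
Write $J_i$ for $\Pi X{:}U_i.\,X\to X$, which lives in $U_{i+1}$, and try the
statement $J_i\to J_j\to J_k$. The proof instantiates $f$ at $Y$ and at $J_j$,
and it instantiates a proof of $J_j$ at $Y$. An annotation must therefore
satisfy
\[ k=i,\qquad j+1=i,\qquad k=j. \]
These equations have no solution, so $\mathsf{comp}$ has no annotation.

Yet the proof involves no circularity. It only needs
\[ k\le i,\qquad j+1\le i,\qquad k\le j. \]
If $k\le i$, then $\top_i\to Y$ lies in $U_i$ and is logically equivalent to
$Y$. We can instantiate $f$ at this \emph{lift} of $Y$ and convert back and
forth.

Two difficulties remain. First, a type of \UPP{} cannot mention inequalities.
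We will satisfy them by construction, here by taking the statement
\[
\forall i\,j\,k.\quad J_{i\sqcup(j+1)\sqcup(k+1)}\to J_{j\sqcup k}\to J_k .
\]
Its instances are exactly the triples of levels that satisfy the inequalities.

Second, lifts do not commute with substitution. With a variable $F:*\to*$, the
formula $F\,(Y\imp Y)$ may be reached once with a lift around each $Y$, and once
with only a lift around the implication. The two arguments of $F$ are
equivalent but not convertible. We will therefore quantify only over those $F$
that respect equivalence. This hypothesis turns out to raise no level.

\section{A ramified type system}\label{ramified}

We now say what it means to stratify a development cumulatively. For System~F
this is essentially stratified polymorphism \cite{Leivant}.

The \emph{slots} of an expression are defined as follows. Each occurrence of $*$
has one slot. Each occurrence of a constant or entry has one slot for each slot
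of its kind or statement. A \emph{labelling} puts a level in each slot, and is
\emph{numerical} if these levels are numbers. We write $*_l$, $c^{\vec l}$ and
$a^{\vec l}$ for labelled occurrences, and $E\lab{\vec l}$ for the expression
$E$ labelled by $\vec l$. Reduction just carries labels along.

For labelled kinds put
\[ |\iota|=0,\qquad |{*_l}|=l+1,\qquad |K\to K'|=|K|\sqcup|K'|. \]
Two kinds are \emph{similar} if they are equal, or have the forms
$\vec K\to *_l$ and $\vec K\to *_m$ with the same labelled domains $\vec K$. We
write $K\le K'$ if they are equal, or have these forms with $l\le m$.

The kind $\kappa(t)$ of a labelled term and the formula $\tau(M)$ proved by a
labelled proof are partial functions, relative to a context:
\begin{align*}
\kappa(x)&=K &&\text{if $x:K$ is in the context}\\
\kappa(c^{\vec l})&=K_c\lab{\vec l}\\
\kappa(\lambda x{:}K.t)&=K\to\kappa(t)\\
\kappa(t\,u)&=K' &&\text{if $\kappa(t)=K\to K'$ and $\kappa(u)\le K$}\\
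\kappa(A\imp B)&=*_{l\sqcup m} &&\text{if $\kappa(A)=*_l$ and $\kappa(B)=*_m$}\\
\kappa(\forall x{:}K.A)&=*_{|K|\sqcup l} &&\text{if $\kappa(A)=*_l$}\\[1ex]
\tau(h)&=\nf(A) &&\text{if $h:A$ is in the context}\\
\tau(a^{\vec l})&=\nf(A_a\lab{\vec l})\\
\tau(\lambda h{:}A.M)&=\nf(A)\imp\tau(M) &&\text{if $\kappa(A)$ is defined}\\
\tau(M\,N)&=B &&\text{if $\tau(M)=\tau(N)\imp B$}\\
\tau(\Lambda x{:}K.M)&=\forall x{:}K.\tau(M)\\
\tau(M\,t)&=\nf(A\{t/x\}) &&\text{if $\tau(M)=\forall x{:}K.A$ and
  $\kappa(t)\le K$.}
\end{align*}
We call $t$ \emph{well-kinded} if $\kappa(t)$ is defined. A labelling of an
entry is \emph{correct} if its statement $A$ is well-kinded and, for a lemma,
its proof $M$ satisfies $\tau(M)=\nf(A)$. The \emph{head} of the labelling is
its restriction to the statement.

With labels ignored, these clauses are the usual type checker for \I. The
\emph{checking cost} of $\Delta$ is the total size of $\Delta$ and of all the
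expressions this checker writes down, normalizing by leftmost reduction one step
at a time.

\begin{definition}\label{ramifiable}
Let $T=(T_a)$ be a family of sets of numerical labellings of the statements
$A_a$. Let $\Phi(T)_a$ be the set of heads of the correct numerical labellings
of $a$ in which every call to an entry $b$ has its label in $T_b$. Let $S$ be
the greatest fixed point of the monotone map $\Phi$. We say that $\Delta$ is
\emph{ramifiable} if every $S_a$ is nonempty.
\end{definition}

Without recursion, $S$ is simply defined entry by entry. Each use of a lemma may
rely on a different labelling of its proof. Axioms are available at every
well-kinded labelling.

\begin{lemma}\label{stable}
Let $t$ be well-kinded.
\begin{enumerate}
\item If $x:K$ and $\kappa(u)\le K$, then $\kappa(t\{u/x\})\le\kappa(t)$.
\item If $t\to_\beta t'$, then $\kappa(t')\le\kappa(t)$.
\end{enumerate}
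\end{lemma}
\begin{proof}
The order $\le$ never changes a domain. Hence, if the kinds of the immediate
subterms decrease, each clause for $\kappa$ still applies and its result does
not increase. This gives (1) by induction on $t$. It also reduces (2) to the
case of a redex at the root, which is (1).
\end{proof}

\begin{proposition}\label{annot}
Every signature that has an annotation is ramifiable. The converse fails.
\end{proposition}
\begin{proof}
Read an annotated expression $E$ as a labelled expression $E^\circ$. The
universe $U_l$ becomes $*_l$, and the level arguments of base types are dropped.
Any other name applied to $\vec m$ receives the labels that its annotated kind
or statement has at $\vec m$. This reading commutes with substitution and
$\beta$-reduction.

Convertible annotated kinds are equal, and an annotated kind $K$ lives in a
universe of level at least $|K^\circ|$. Induction on $t$, with inversion of
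typing, then shows that $t:K$ in \UPP{} implies $\kappa(t^\circ)\le K^\circ$.
For example, let $t:K\to K'$ and $u:K$. Then $\kappa(t^\circ)=K^\circ\to K''$
with $K''\le K'^\circ$, and $\kappa(u^\circ)\le K^\circ$, so the clause for
application gives $K''$. For $\imp$ and $\forall$ one uses monotonicity of
$\sqcup$.

Annotated formulas contain no proofs, so convertible ones have the same
$\beta$-normal form. Induction on $M$ then shows that $M:A$ implies
$\tau(M^\circ)=\nf(A^\circ)$.

Thus every entry is correctly labelled, and each call carries an instance of the
head of the entry called. Correctness is preserved by valuations. So the
nonempty sets $T_a$ of values of the heads satisfy $T\subseteq\Phi(T)$, and
$T\subseteq S$. The converse fails for $\mathsf{comp}$, which has a correct
labelling with head $(1,0,0)$.
\end{proof}

\section{Eliminating cumulativity}\label{elim}

We declare each base type in $U_0$ and read $*_l$ as $U_l$. A labelled kind $K$
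is then a type of \UPP, and $K:U_{|K|}$.

For terms $f,g$ of \UPP{} whose types are similar kinds, we define a type
$f\sim g$:
\begin{align*}
f\sim g\ &:=\ (f=g) &&\text{at a base type,}\\
f\sim g\ &:=\ (f\to g)\times(g\to f) &&\text{at $*_l$ and $*_m$,}\\
f\sim g\ &:=\ \Pi x\,y{:}K.\ x\sim y\to f\,x\sim g\,y
  &&\text{at $K\to K'$ and $K\to K''$.}
\end{align*}
This is Gandy's extensional equality \cite{Gandy}, allowed to cross universes.
For $K\le K'$ and $f:K$, the \emph{lift} of $f$ is
\[
\up{K'}f:=\begin{cases}
\lambda\vec x{:}\vec K.\ (\top_m\to f\,\vec x)&\text{if }K'=\vec K\to *_m,\\
f&\text{if $K'$ ends in a base type.}\end{cases}
\]
It has type $K'$, because $m\sqcup l=m$ when $l\le m$.

Below, to say that a type \emph{holds} means that we construct an inhabitant of
it. Part (1) of the next lemma corresponds to \cite[Lemma~3.1]{Palmgren}.

\begin{lemma}\label{sim}
Let $f:K$.
\begin{enumerate}
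\item The type $f\sim f$ lives in a universe of level at most $|K|$.
\item The relation $\sim$ is symmetric and transitive.
\item If $K$ is flat, then $f\sim f$ holds.
\item If $K\le K'$ and $f\sim g$ holds, then so does $\up{K'}f\sim g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The level is $0$ at $\iota$ and $l$ at $*_l$. At $K_1\to K_2$ it is at most
$|K_1|\sqcup|K_2|$ by induction.

(2) We use induction on the kind. The base cases follow from the prelude, and
symmetry at arrows is immediate. Suppose $f\sim g$, $g\sim h$ and $x\sim y$. By
induction $y\sim y$, and so $f\,x\sim g\,y\sim h\,y$.

(3) The type $f\,\vec x\sim f\,\vec x$ is inhabited by reflexivity or by a pair
of identities. Transport it along the given equalities $x_k=y_k$.

(4) After applying both sides to related arguments, this follows from the
equivalence between $\top_m\to A$ and $A$.
\end{proof}

We declare each constant as $c:\forall\vec i.\,K_c\lab{\vec i}$. If $K_c$ is not
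flat, we also declare its \emph{extensionality axiom}
$\forall\vec i.\ c\,\vec i\sim c\,\vec i$. Well-kinded terms are translated by
\begin{gather*}
\tr{x}=x,\qquad \tr{c^{\vec l}}=c\,\vec l,\qquad
\tr{\lambda x{:}K.t}=\lambda x{:}K.\tr{t},\qquad
\tr{A\imp B}=\tr A\to\tr B,\\
\tr{t\,u}=\tr t\,(\up K\tr u)\quad\text{where }\kappa(t)=K\to K',\\
\tr{\forall x{:}K.A}=\Pi x{:}K.\ x\sim x\to\tr A .
\end{gather*}
The guard $x\sim x$ is omitted when $K$ is flat. By induction,
$\tr t:\kappa(t)$. In the case of $\forall$, Lemma~\ref{sim}(1) shows that the
guard does not change the universe. The translation commutes with substitution
of levels, since a lift is inserted even between equal levels.

In the rest of this section, each free term variable $x:K$ is declared in the
\UPP{} context together with a proof of $x\sim x$. For flat kinds this proof
comes from Lemma~\ref{sim}(3). The next two lemmas show that the position of the
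lifts does not matter up to $\sim$.

\begin{lemma}[Substitution]\label{subst}
Let $t$ be well-kinded, with free variables among $\vec x:\vec K$. Let $\vec u$
be labelled terms with $\kappa(u_k)\le K_k$. Let $f_k:K_k$ be terms of \UPP{}
such that $f_k\sim\tr{u_k}$ holds. Then
\[ \tr t\{\vec f/\vec x\}\ \sim\ \tr{t\{\vec u/\vec x\}} \]
holds. In particular, $\tr t\sim\tr t$ holds.
\end{lemma}
\begin{proof}
The two sides have similar kinds by Lemma~\ref{stable}. We use induction on $t$.

\textbf{Variable, constant:} Use the hypothesis, the extensionality axiom, or
Lemma~\ref{sim}(3).

\textbf{Abstraction} $\lambda y{:}K.t_0$: Assume $y'\sim y$. Then $y\sim y$ by
Lemma~\ref{sim}(2). Apply the induction hypothesis to $t_0$, extending $\vec f$
by $y'$ and $\vec u$ by $y$.

\textbf{Application} $t_1\,t_2$: By Lemma~\ref{stable}, the kinds of $t_1$ and
$t_1\{\vec u/\vec x\}$ have the same domain $K$. The induction hypothesis for
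$t_2$ and Lemma~\ref{sim}(2,4) give
\[ \up K\tr{t_2}\{\vec f/\vec x\}\ \sim\ \up K\tr{t_2\{\vec u/\vec x\}}. \]
Both sides have type $K$, so we can apply the induction hypothesis for $t_1$ to
them.

\textbf{Implication:} The arrow preserves logical equivalence.

\textbf{Quantifier} $\forall y{:}K.A$: Both sides quantify over the same $y:K$
with the same guard. Under these binders $y\sim y$ holds. The bodies are
equivalent by the induction hypothesis, with $\vec f$ and $\vec u$ both extended
by $y$. Hence so are the products.

For the last claim, take $\vec f=\vec u=\vec x$.
\end{proof}

\begin{lemma}[Reduction]\label{red}
If $t$ is well-kinded and $t\to_\beta t'$, then $\tr t\sim\tr{t'}$ holds. Hence
so does $\tr t\sim\tr{\nf(t)}$.
\end{lemma}
\begin{proof}
We use induction on the position of the redex. At the root,
$\tr{(\lambda x{:}K.t_0)\,u}$ is convertible to $\tr{t_0}\{\up K\tr u/x\}$. We
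have $\up K\tr u\sim\tr u$ by Lemmas~\ref{subst} and~\ref{sim}(4). So
Lemma~\ref{subst} applies, with the other variables sent to themselves.

Suppose $t=\lambda y{:}K.t_0$ and $t_0\to_\beta t_0'$, and assume $y'\sim y$.
Then $y\sim y$, and $\tr{t_0}\{y'/y\}\sim\tr{t_0}\sim\tr{t_0'}$ by
Lemma~\ref{subst} and the induction hypothesis. Applications, implications and
quantifiers are handled as in Lemma~\ref{subst}, using $\tr u\sim\tr u$ for a
subterm $u$ that does not change.
\end{proof}

\begin{proposition}\label{proofs}
Let a correctly labelled lemma have statement $A$ and proof $M$. Suppose that,
for each call $b^{\vec l}$ in $M$, the formula $A_b\lab{\vec l}$ is well-kinded
and $b\,\vec l:\tr{A_b\lab{\vec l}}$ in \UPP. Then one can construct a term of
type $\tr A$.
\end{proposition}
\begin{proof}
We show by induction on the subproofs $N$ of $M$ that $\tau(N)$ is well-kinded
and that $\tr{\tau(N)}$ holds, in a context where each hypothesis $h:B$ is
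declared with type $\tr B$. Well-kindedness follows from Lemma~\ref{stable}.

For hypotheses and calls, use Lemma~\ref{red}. The two rules for $\imp$ become
abstraction and application. For $\Lambda x{:}K.N$, abstract over $x$ and over
its guard, if it has one.

For $N\,t$ with $\tau(N)=\forall x{:}K.B$, put $f=\up K\tr t$. Then $f\sim\tr t$
and $f\sim f$ hold. Apply the translation of $N$ to $f$ and, if there is a
guard, to the proof of $f\sim f$. This gives $\tr B\{f/x\}$, which is equivalent
to $\tr{\nf(B\{t/x\})}$ by Lemmas~\ref{subst} and~\ref{red}.

Finally, $\tau(M)=\nf(A)$, and Lemma~\ref{red} takes us back to $\tr A$.
\end{proof}

\section{Solving level inequalities}\label{solving}

A \emph{constraint} is an inequality $p+d\le j$, where $j$ is a variable, $p$ is
a variable or $0$, and $d\in\N$. Put a distinct variable in each slot of an
entry $a$, and let $V_a$ be the variables in its statement. As in
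\cite{HP,Herbelin}, cumulative typing only needs constraints of this shape.

\begin{lemma}\label{gen}
In time polynomial in the checking cost, one can compute a set $C_a$ of
constraints such that a labelling of $a$ by levels is correct if and only if it
satisfies $C_a$.
\end{lemma}
\begin{proof}
Run the clauses for $\kappa$ and $\tau$ on the labelling by variables, and
record the tests on labels instead of performing them. No other test fails,
since $\Delta$ is well-formed. The run commutes with substitution of levels. It
remains to check the shape of the recorded tests.

Normalization only copies or discards labels, so all labels in formulas are
variables. Comparing two formulas thus gives equations $i=j$, each of which is
two constraints. By induction, all labels in $\kappa(t)$ are variables except
possibly that of a final $*$, which is a join of levels of the forms $0$, $i$
and $i+1$. In a test $\kappa(t)\le K$, the kind $K$ is a domain or the kind of a
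binder, so its labels are variables. The test therefore gives equations between
variables, and one constraint for each member of the join.
\end{proof}

The \emph{graph} of a set $C$ of constraints has an edge $p\to j$ of weight $d$
for each constraint $p+d\le j$, and an edge $0\to j$ of weight $0$ for each
variable $j$. If it has a cycle of positive weight, then $C$ has no solution.

Otherwise, let $D(p,j)$ be the greatest weight of a path from $p$ to $j$, when
there is such a path. The empty path is allowed. For a set $V$ of variables,
define
\[
\theta_j=\bigsqcup_{p}\ \bigl(p+D(p,j)\bigr),\qquad
C|_V=\{\,p+D(p,j)\le j\ :\ j\in V\,\}.
\]
In both, $p$ ranges over the members of $V\cup\{0\}$ that have a path to $j$.

\begin{lemma}\label{closure}
Suppose that the graph of $C$ has no positive cycle. Then $\theta$ satisfies
$C$, and for $v\in\N^V$ the following are equivalent:
\begin{enumerate}
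\item $v$ extends to a numerical solution of $C$;
\item $v$ satisfies $C|_V$;
\item $\theta_j(v)=v_j$ for all $j\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i+d\le j$ be in $C$. Then $D(p,i)+d\le D(p,j)$ for every $p$ with a path to
$i$, so $\theta_i+d\le\theta_j$. If $0+d\le j$ is in $C$, then
$d\le D(0,j)\le\theta_j$.

Adding constraints along paths shows that (1) implies (2). Condition (2) says
that $\theta_j(v)\le v_j$, and the empty path gives the reverse inequality, so
(3) follows. If (3) holds, then $\theta(v)$ is a solution that extends $v$.
\end{proof}

\begin{example}
For $\mathsf{comp}$ we get $D(k,j)=0$ and $D(j,i)=D(k,i)=1$. Then $\theta$ gives
the statement displayed in Section~\ref{informal}.
\end{example}

It remains to propagate constraints through calls. We iterate, as Mycroft
\cite{Mycroft} does for polymorphic recursion, and we bound the number of
rounds. Let $H=(H_b)$ be a family of sets of constraints on the $V_b$. Write
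$C_a[H]$ for $C_a$ together with a copy of $H_b$ on the slots of each call to
$b$. Let $n$ be the number of triples $(a,p,j)$ with $p\in V_a\cup\{0\}$ and
$j\in V_a$.

The procedure \textsc{Solve} computes
\[
H^0_a=\emptyset,\qquad H^{r+1}_a=C_a[H^r]\big|_{V_a}\qquad(r=0,\dots,n).
\]
It fails if it meets a positive cycle, or if $H^{n+1}\ne H^n$. Otherwise it
returns $H^n$.

\begin{lemma}\label{solve}
\textsc{Solve} succeeds if and only if $\Delta$ is ramifiable. In that case,
$S_a$ is the set of numerical solutions of $H^n_a$. With weights in binary, it
runs in time polynomial in the checking cost.
\end{lemma}
\begin{proof}
By Lemmas~\ref{gen} and~\ref{closure}, the solutions of $H^{r+1}$ are obtained
by applying $\Phi$ to those of $H^r$. Hence the solutions of each $H^r$ contain
$S$. A positive cycle in $C_a[H^r]$ therefore implies $S_a=\emptyset$. If the
procedure succeeds, the solutions of $H^n$ form a fixed point containing $S$, so
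they form $S$. Each $S_a$ is then nonempty, because $C_a[H^n]$ is solvable.

Suppose now that no positive cycle is met but $H^{n+1}\ne H^n$. Define a
\emph{tree} for $(a,p,j)$ inductively, as a path from $p$ to $j$ with two sorts
of steps:
\begin{itemize}
\item an edge of the graph of $C_a$;
\item a step from the copy of $p'$ to the copy of $j'$ in a call to some $b$,
equipped with a subtree for $(b,p',j')$. The copy of $0$ is $0$.
\end{itemize}
The weight of a tree is the total weight of its edges and subtrees. A tree
without subtrees has height $1$. By induction on $r\le n+1$, the set $H^r_a$
contains $p+d\le j$ exactly when $d$ is the greatest weight of a tree of height
at most $r$ for $(a,p,j)$.

So some triple $(a,p,j)$ has a tree heavier than all its trees of height at most
$n$. Take such a tree with as few nodes as possible. Its height exceeds $n$, so
two nodes on one branch have the same triple. Replacing the outer subtree by the
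inner one gives a tree with fewer nodes, which by minimality is strictly
lighter. Repeating the part between these two nodes thus gives trees of
unbounded weight. But a tree of weight $d$ forces $p+d\le j$ on all of $S_a$, by
induction on the tree and because $S=\Phi(S)$. Hence $S_a=\emptyset$.

Each round is a computation of longest paths. It multiplies a bound on the
weights by at most the number of vertices, so all weights have polynomially many
bits.
\end{proof}

Without recursion, one pass through the signature is enough, and the result for
an entry does not depend on later entries.

\section{The algorithm}\label{algo}

Given a well-formed signature $\Delta$, the algorithm proceeds as follows.
\begin{enumerate}
\item Compute the sets $C_a$ and run \textsc{Solve}. Fail if it fails.
\item For each entry $a$, label $a$ by the substitution $\theta$ of
Lemma~\ref{closure} for $C_a[H^n]$ and $V_a$. Let $\theta^a$ be the head of this
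labelling.
\item Output the prelude, the base types, the constants, and the extensionality
axioms of the constants whose kinds are not flat.
\item Output each entry as $a:\forall V_a.\ \tr{A_a\lab{\theta^a}}$. For a
lemma, take the proof given by Proposition~\ref{proofs}.
\end{enumerate}

\begin{theorem}\label{main}
Let $\Delta$ be a well-formed signature of \I, possibly recursive, with
abbreviations for kinds and terms unfolded. The algorithm terminates on
$\Delta$. If offsets $l+d$ are written in binary, it takes time polynomial in
the checking cost of $\Delta$. Moreover:
\begin{enumerate}
\item \textup{(Completeness)} It succeeds if and only if $\Delta$ is ramifiable.
In particular it succeeds on every signature that has an annotation, and on some
that have none.
\item \textup{(Generality)} When it succeeds, the values of $\theta^a$ are
exactly the members of $S_a$. If $\vec l$ is any vector of levels whose values
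all lie in $S_a$, then $a\,\vec l:\tr{A_a\lab{\vec l}}$.
\item \textup{(Soundness)} The output, which includes the prelude and the
extensionality axioms, is well-formed in \UPP.
\item \textup{(Statements)} If $A_a$ is $\beta$-normal and second-order, its
translation is $A_a$ with levels inserted. It contains no lift and no guard.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) This is Lemma~\ref{solve} together with Proposition~\ref{annot}.

(2) We have $C_a[H^n]|_{V_a}=H^n_a$. By Lemmas~\ref{closure} and~\ref{solve},
the map $\theta^a$ takes its values in $S_a$ and fixes each member of $S_a$. If
all values of $\vec l$ lie in $S_a$, then $\theta^a\{\vec l/V_a\}$ and $\vec l$
agree under every valuation, so they are convertible. Well-kindedness is
preserved by substitution of levels, and the translation commutes with it. Hence
$A_a\lab{\vec l}$ is well-kinded and $a\,\vec l$ has the stated type.

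(3) The labelling of step~2 is correct by Lemmas~\ref{gen} and~\ref{closure},
and it only mentions the variables $V_a$. So each statement is a well-formed
type. The label of each call to $b$ satisfies $H^n_b$, so its values lie in
$S_b$. By (2), the hypothesis of Proposition~\ref{proofs} holds. The proof it
constructs calls only entries that the original proof calls.

(4) All binders are flat, so there is no guard. Every application in a normal
formula is headed by a variable or a constant. This head has a flat kind, so its
arguments have base types, where the lift is the identity.

It remains to bound the time. Steps~1 and~2 are polynomial by Lemmas~\ref{gen}
and~\ref{solve}. Labelled expressions and their translations have polynomial
size. So do the terms constructed in Lemma~\ref{sim}: at an arrow, symmetry uses
one symmetry for each side, and transitivity uses one transitivity for each side
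and one symmetry.

Each inductive step of Lemma~\ref{subst} adds a term of polynomial size around
the proofs given by the induction hypotheses. Each of these proofs is written
once, since one that is needed twice can be bound by a $\lambda$. So this
construction is polynomial. The same holds for one reduction step in
Lemma~\ref{red}, which uses Lemma~\ref{subst} at most twice per node. Finally,
Proposition~\ref{proofs} uses these constructions a bounded number of times for
each node of the proof and each reduction step of the checker.
\end{proof}

Statements beyond the second order do acquire guards. The next result shows that
they keep their meaning, and that the extensionality axioms introduce no
contradiction. A \emph{standard model} of $\Delta$ interprets base types by
nonempty sets, $*$ by $\{0,1\}$ and arrows by full function spaces, and makes
the axioms true.

\begin{proposition}\label{model}
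Assume that every set belongs to a Grothendieck universe. Let $\Delta$ be a
ramifiable, non-recursive signature with a standard model. Then the output has a
set-theoretic model in which, for every closed, well-kinded, numerically
labelled formula $A$, the set $\tr A$ is nonempty if and only if $A$ is true. In
particular, the output is consistent.
\end{proposition}
\begin{proof}
Interpret $U_0,U_1,\dots$ by a chain of Grothendieck universes containing the
base sets, with the usual interpretation of products \cite{Aczel} and of the
prelude. For each numerically labelled kind $K$, relate its elements to those of
its standard interpretation. At $\iota$ use equality. At $*_l$ relate the empty
set to $0$ and all other sets to $1$. Relate two functions when they send
related arguments to related results.

We claim that this relation is a partial surjection $q$, and that $f\sim g$ is
nonempty exactly when $q(f)$ and $q(g)$ are defined and equal. This is clear at
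$\iota$ and $*_l$. At an arrow, the relation is functional because $q$ is
surjective on the domain and functional on the codomain. A function $\varphi$
has a preimage: send $x$ to a preimage of $\varphi(q(x))$ when $q(x)$ is
defined, and anywhere otherwise. By induction, $f\sim g$ is nonempty exactly
when $q(x)=q(y)$ implies that $q(f\,x)$ and $q(g\,y)$ are defined and equal.
This says that $q(x)\mapsto q(f\,x)$ is a well-defined function related to both
$f$ and $g$. The claim follows.

Lifts preserve images under $q$. A guard restricts its variable to the domain of
$q$, and for flat kinds this domain is everything. Interpret each instance of a
constant by a preimage of its standard value. Induction on $t$ then shows that
$q(\tr t)$ is the standard value of $t$, in related environments. So the
extensionality axioms and all instances of the translated axioms are nonempty,
and we choose elements of them.
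\end{proof}

\begin{example}
Propositional extensionality is the axiom
\[
\forall P\,Q{:}*.\ (P\imp Q)\imp(Q\imp P)\imp\forall F{:}*\to*.\ F\,P\imp F\,Q .
\]
Its most general annotation is refutable in \Agda. Take the unit type for $P$,
the Booleans for $Q$, and ``any two elements are equal'' for $F$. Our
translation of it is provable, from the guard on $F$.
\end{example}

\section{The limits of annotation}\label{lower}

One might hope to get completeness and efficiency from annotation alone, at
least on the signatures that have an annotation. We show that this is not
possible. Call a signature \emph{pure} if it consists only of lemmas and uses no
kind other than $*$. These are the System~F developments without axioms.

\begin{theorem}\label{limits}~
\begin{enumerate}
\item Deciding whether a pure, non-recursive signature has an annotation is
PSPACE-complete, with input size measured by checking cost.
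\item For each $n\ge1$ there is a pure, non-recursive signature, of checking
cost polynomial in $n$, that has annotations, but in each of them some lemma has
at least $2^n-1$ level parameters.
\item It is undecidable whether a pure recursive signature has an annotation.
\end{enumerate}
\end{theorem}

\subsection{Exact labellings}

Call a correct labelling \emph{exact} if each test $\kappa(t)\le K$ holds with
equality. On a pure signature, the clauses of Section~\ref{ramified} with this
change are the typing rules of \UPP. An annotation is thus an exact labelling of
each entry, such that each call carries a substitution instance of the head of
the entry called.

As in Lemma~\ref{gen}, exactness is a set of equations between nonempty joins of
levels $i$ and $i+1$. It is therefore preserved by pointwise maximum, and by
adding one number to all labels. Define $S^=$ like $S$, using exact labellings.
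In an annotation, the values of the head of $a$ lie in $S^=_a$, by the last step
of the proof of Proposition~\ref{annot}.

\begin{lemma}\label{hull}
A pure, non-recursive signature has an annotation if and only if every $S^=_a$
is nonempty.
\end{lemma}
\begin{proof}
We have just seen one direction. For the other, let $a_1,\dots,a_n$ be the
entries. Going from last to first, choose finite nonempty sets $W_k$ of exact
numerical labellings of $a_k$, with calls labelled in $S^=$. Do so in such a way
that, for each $w\in W_k$ and each call $o$ from $a_k$ to $a_{k'}$, the label of
$o$ in $w$ is the head of some $w^o\in W_{k'}$. Let $B$ bound all the numbers in
these labellings.

Give $a_k$ a parameter $i_w$ for each $w\in W_k$, and put
$\bigsqcup_{w\in W_k}(i_w+w_s+kB)$ in each slot $s$. This labelling is exact. At
a call $o$ to $a_{k'}$, instantiate the parameter $i_v$ by the join of the
levels $i_w+(k-k')B$ with $w^o=v$, or by $0$ if there is no such $w$. Slot $s$
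of the head of $a_{k'}$ becomes $\bigsqcup_w(i_w+w^o_s+kB)$, joined with some
numbers $v_s+k'B$. These numbers are at most $kB$, so they are absorbed. What
remains is the label of $o$.
\end{proof}

We now program with lemmas whose statements have the form
$\forall R\,X_1\dots X_n.\ R\imp R$. We write $b(A_1,\dots,A_n)$ for
$b\,R\,A_1\cdots A_n$, and omit the leading $\Lambda R\,\vec X$ in definitions.
Put $\bot=\forall Z.Z$. For proofs of $R\imp R$, put
\[
M_1;\dots;M_k=\lambda h{:}R.\ M_1(\cdots(M_k\,h)),\qquad
\nu Y.M=(\Lambda Y.M)\,\bot .
\]
Thus $\nu$ introduces a variable of an arbitrary successor level. Define
\begin{align*}
\mathsf{eq}(X,Y)&:=\bigl(\lambda g{:}(\forall Z.\,R\imp R).\ (g\,X;\,g\,Y)\bigr)\
  (\Lambda Z.\,\lambda h{:}R.\,h),\\
\mathsf{suc}(X,Y)&:=\bigl(\lambda d{:}(\bot\imp X).\,\lambda h{:}R.\,h\bigr)\
  \bigl(\lambda k{:}\bot.\ (\Lambda W.\ \mathsf{eq}\,W\,W\,Y)\,\bot\,k\,X\bigr).
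\end{align*}
We use lower case letters for the labels of variables. In $\mathsf{eq}$,
exactness forces $x=z=y$. In $\mathsf{suc}$, the copies of $\bot$ must share one
label $z$, and we get $x=z$ and $y=w=z+1$. Nothing else is forced. So the
possible heads are $(r,x,x)$ and $(r,x,x+1)$, and taking $r$ and $x$ as
parameters annotates both lemmas. The label of $R$ is only passed along, and we
omit it from now on.

The level of $A\imp B$ is the maximum of those of $A$ and $B$. Hence
$\mathsf{le}(A,B):=\mathsf{eq}(A\imp B,B)$ requires exactly that the level of
$A$ be at most that of $B$.

\subsection{Signatures without recursion}

The hardness comes from the succinctness of nested lemmas, as it does for
hierarchically specified graphs \cite{LW}.

\begin{proof}[Proof of Theorem~\ref{limits}(1)]
For the upper bound we use Lemma~\ref{hull}. Unfolding all calls turns the
condition $S^=_a\ne\emptyset$ into a system of equations with $N$ unknowns,
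where $N$ is at most exponential. Given a solution, shift its least value to
$0$, and shrink to $2$ each larger gap between consecutive values. This
preserves all comparisons between levels $i$ and $i+1$, so values up to $2N$
suffice. Enumerate the labellings of $a$ with such values, test exactness, and
treat each call recursively with its head prescribed. This takes polynomial
space.

For the lower bound we reduce from the truth of a quantified Boolean formula
$Q_1\xi_1\dots Q_n\xi_n.\,\psi$, where $\psi$ is a nonempty conjunction of
nonempty clauses \cite{SM}. Represent the literals by variables $X_k$ and
$\bar X_k$. Represent the clauses by formulas $D_1,\dots,D_m$, obtained by
joining their literals with $\imp$. Let $\vec X_k$ be
$X_1,\bar X_1,\dots,X_k,\bar X_k$, and define
\[
\mathsf{val}_n(T,F,Y,\vec X_n):=\mathsf{le}(Y,D_1);\dots;\mathsf{le}(Y,D_m).
\]
The proof of $\mathsf{val}_{k-1}(T,F,Y,\vec X_{k-1})$ is
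\[
\mathsf{val}_k(T,F,Y,\vec X_{k-1},T,F);\ \mathsf{val}_k(T,F,Y,\vec X_{k-1},F,T)
\]
if $Q_k=\forall$. If $Q_k=\exists$, it is
\[
\nu Y_1.\nu Y_0.\ \bigl(\mathsf{le}(Y,Y_1\imp Y_0);\
\mathsf{val}_k(T,F,Y_1,\vec X_{k-1},T,F);\
\mathsf{val}_k(T,F,Y_0,\vec X_{k-1},F,T)\bigr).
\]
The last lemma is $\mathsf{main}(T,F):=\mathsf{suc}(F,T);\,\mathsf{val}_0(T,F,T)$.
The checking cost is polynomial.

Let $t=f+1$. Encode an assignment $\alpha$ of $\xi_1,\dots,\xi_k$ by a vector
$\vec x_\alpha$, using $(t,f)$ for true and $(f,t)$ for false. Let $v_\alpha$ be
$t$ if the rest of the formula is true under $\alpha$, and $f$ otherwise. We
claim that
\[
(t,f,y,\vec x_\alpha)\in S^=_{\mathsf{val}_k}\quad\text{implies}\quad
y\le v_\alpha,
\]
and that the converse holds when $f\ge1$. We use downward induction on $k$. For
$k=n$, the number $v_\alpha$ is the least of the levels of the $D_j$. A
universal quantifier takes the minimum of two bounds. An existential quantifier
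takes their maximum; for the converse, give $Y_1$ and $Y_0$ these two bounds,
which are positive.

So each $S^=_{\mathsf{val}_k}$ is nonempty, and $S^=_{\mathsf{main}}$ is
nonempty exactly when the formula is true. Lemma~\ref{hull} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limits}(2)]
Take the signature above for the true formula
$\forall\xi_1\dots\forall\xi_n.\bigwedge_k(\xi_k\vee\neg\xi_k)$, and any
annotation of it. Let $l$, $l_k$ and $\bar l_k$ be the labels of $Y$, $X_k$ and
$\bar X_k$ in the head of $\mathsf{val}_n$. The calls to $\mathsf{le}$ give
$l\le l_k\sqcup\bar l_k$.

Let $e$ range over the parameters of $\mathsf{val}_n$ and one more index
$\bullet$. The value of a level $m$ under a valuation $\rho$ can be written as
$\max_e(\rho_e+m[e])$. Here $\rho_\bullet=0$, the number $m[\bullet]$ is the
value of $m$ at zero, and $m[i]$ is the greatest offset of $i$ in $m$, or
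$-\infty$ if $i$ does not occur. Setting all parameters to zero, or letting just
one grow, shows that
\begin{equation}\label{coef}
l[e]\le\max(l_k[e],\bar l_k[e])\qquad\text{for all $e$ and $k$.}
\end{equation}

Fix a valuation for $\mathsf{main}$ and follow the calls. We get numbers $t=f+1$
and, for each assignment $\alpha$, a valuation $\rho$ at which the head of
$\mathsf{val}_n$ is $(t,f,t,\vec x_\alpha)$. Choose $e=e(\alpha)$ with
$\rho_e+l[e]=t$. If $m$ labels a literal that is false under $\alpha$, then
$\rho_e+m[e]\le f$, so $m[e]<l[e]$. If two assignments differing at $\xi_k$ had
the same index $e$, both $l_k[e]$ and $\bar l_k[e]$ would be less than $l[e]$,
against \eqref{coef}. So there are at least $2^n$ indices.
\end{proof}

Our algorithm gives the same lemma $2n+4$ parameters.

\subsection{Recursive signatures}

Type inference with polymorphic recursion is undecidable for ML \cite{KTU}. Here
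the types are given and only the levels are unknown, so a different argument is
needed. We simulate a counter machine while recording any wrong branch, an idea
used for weighted automata in \cite{ABK}.

\begin{proof}[Proof of Theorem~\ref{limits}(3)]
Consider deterministic machines with two counters, started at zero. A state
either increments a counter, or tests a counter and decrements it if it is
positive, or accepts, or rejects. These machines simulate Turing machines
\cite{Minsky}, so no decidable set contains all the accepting machines and no
rejecting machine. We build a signature that has no annotation if the machine
accepts, and has one if it rejects.

\textbf{The simulation.} We use vectors $(t,e,x_1,\bar x_1,x_2,\bar x_2)$ of
levels, and call one \emph{spoilt} if $t+1\le e$. Spoilt vectors are closed
under joins. If after $k$ steps the machine is in state $q_k$ with counters
$c_1,c_2$, put
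\[ v_k=(k,\ k,\ k+c_1,\ k-c_1,\ k+c_2,\ k-c_2)\in\N^6 . \]
Each branch of an instruction on counter $s$ gives a map $G$ on vectors. It adds
$1$ to every coordinate, with these exceptions:
\begin{align*}
\text{increment:}\quad& x_s\mapsto x_s+2,\quad \bar x_s\mapsto\bar x_s;\\
\text{zero branch:}\quad& e\mapsto(e\sqcup x_s)+1;\\
\text{decrement branch:}\quad& x_s\mapsto x_s,\quad \bar x_s\mapsto\bar x_s+2,
  \quad e\mapsto(e\sqcup(\bar x_s+1))+1 .
\end{align*}
Each $G$ commutes with joins and with adding one number to all coordinates. It
satisfies $G(v)\ge v$, and it sends spoilt vectors to spoilt vectors. If $G$ is
the branch that the machine takes after $k$ steps, then $G(v_k)=v_{k+1}$. If $G$
is the other branch of a test, then $G(v_k)$ is spoilt. Indeed, $c_s\ge1$ gives
$x_s\ge k+1$, and $c_s=0$ gives $\bar x_s+1=k+1$.

\textbf{The signature.} In the arguments of a call we can express $\sqcup$ by
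$\imp$. We can express $A+1$ by a variable $Y$, introduced by $\nu Y$ and tied
to $A$ by $\mathsf{suc}(A,Y)$. Take one lemma $\mathsf{st}_q(\vec X)$ with six
arguments for each state $q$. Its proof calls $\mathsf{st}_{q'}(G(\vec X))$ for
each branch $G$ from $q$ to $q'$. For an accepting state, the proof instead
requires $t+1\le e$ by means of $\mathsf{le}$. For a rejecting state, it is the
identity. Finally, put $\mathsf{main}(X):=\mathsf{st}_{q_0}(X,\dots,X)$.

An annotation exists exactly when there are vectors of levels $L_q$ such that:
\begin{enumerate}
\item[(a)] $G(L_q)$ is an instance of $L_{q'}$ for each branch $G$ from $q$ to
$q'$;
\item[(b)] $L_q$ is spoilt for each accepting state $q$;
\item[(c)] some vector $(l,\dots,l)$ is an instance of $L_{q_0}$.
\end{enumerate}
Indeed, the heads of an annotation satisfy these conditions. Conversely, such
heads determine the remaining labels, and we annotate $\mathsf{eq}$ and
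$\mathsf{suc}$ as above.

\textbf{Accepting machines.} By (c), the vector $L_{q_0}$ takes a value $d+v_0$
with $d\in\N$. By (a), each $L_{q_k}$ takes the value $d+v_k$. None of these
values is spoilt, so (b) fails at the end of the run.

\textbf{Rejecting machines.} The run is finite. Choose a spoilt numerical vector
$u$ above all the $v_k$. With fresh variables $\vec j$ and $i_k$, put
\[
Z=(j_1,\ j_2\sqcup(j_1+1),\ j_3,\ j_4,\ j_5,\ j_6),\qquad
L_q=u\sqcup Z\sqcup\bigsqcup_{k\,:\,q_k=q}(i_k+v_k).
\]
The vector $Z$ is spoilt, and $Z\{P/\vec j\}=P$ for each spoilt $P$. The run
visits no accepting state, so (b) holds. For (c), send $i_0$ to the greatest
coordinate of $u$ and all other variables to $0$.

For (a), let $E$ be the set of times $k$ at which the machine is in state $q$
and takes the branch $G$. By the properties of $G$,
\[ G(L_q)=P\sqcup\bigsqcup_{k\in E}(i_k+v_{k+1}), \]
where $P$ is spoilt and $P\ge G(u)\ge u$. In $L_{q'}$, substitute simultaneously
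$P$ for $\vec j$, the variable $i_k$ for $i_{k+1}$ when $k\in E$, and $0$ for
the other variables. The result is the displayed vector, joined with $u$ and
some of the $v_k$. These are absorbed by $P$, which proves (a).
\end{proof}

\section{Conclusion}\label{conc}

For higher-order logic, inserting lifts replaces level equations by
inequalities, and these always have a most general solution when they have any.
The resulting translation accepts strictly more developments than annotation
can. It is also cheaper, and it fails only when the given proofs have no
cumulative stratification.

We have not implemented the algorithm. The main question left is whether it
extends to sources in which types depend on proofs, such as the type theory of
\textsc{Matita} treated in \cite{FBB,FB}. There the coercions of
Section~\ref{elim} would occur inside types, and logical equivalence would no
longer be enough to compare them.

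\end{document}
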